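# Compressed Least Squares With Very Sparse Random Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thanei, Heinze and Meinshausen bounded the error of least squares regression after a Gaussian projection to $d$ dimensions. Their shrinkage factors are of ridge type, with a penalty $\kappa$ of about $\operatorname{tr}(X'X)/d$. No projection can achieve such factors unless $d$ is at least the ridge degrees of freedom $\mathrm{df}(\kappa)$. We show that very sparse projections come close to this limit for every design. For independent entries with four moments, an additive logarithmic term suffices, with an almost exact constant. For feature hashing, $d=(1+\eta)\,\mathrm{df}(\kappa)$ suffices with a number of nonzero entries per variable that does not grow with $d$, provided $d$ is large and $\|X'X\|/\kappa$ is polynomial in $d$. When that ratio is bounded, two entries per variable suffice at $d=(2+o(1))\,\mathrm{df}(\kappa)$, and the factor 2 is optimal. We also give consequences for averaging over projections.

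## 1 Introduction

Let $X\in\mathbb R^{n\times p}$ be a fixed nonzero design and let $Y=X\beta+\varepsilon$, where $\varepsilon$ has mean zero and covariance $\sigma^2I$. When $p$ is large, one can draw a random matrix $\phi\in\mathbb R^{p\times d}$, independently of $\varepsilon$, and use the compressed least squares estimator (CLSE)
$$\hat\beta_d^\phi=\phi\;\underset{u\in\mathbb R^d}{\operatorname{argmin}}\;|Y-X\phi u|^2. \tag{1}$$
All minimizers give the same fitted values. For dense $X$ and $\phi$, forming $X\phi$ takes $O(npd)$ operations and dominates the cost of the fit. If every row of $\phi$ has only $s$ nonzero entries, it takes $O(s)$ operations per nonzero entry of $X$. We ask how small $d$ and $s$ can be simultaneously.

The error of (1) was bounded by Maillard and Munos (2009) and Kabán (2014). Thanei et al. (2017) sharpened Kabán's bound and related it to ridge regression, and Slawski (2018) compared the CLSE with principal component regression. Dereziński et al. (2020) showed that the expected residual projection of a sub-Gaussian sketch is close to a ridge resolvent with $d$ degrees of freedom, when $d$ is below the stable rank of $X$. Dereziński and Rebrova (2024) obtained related bounds, including for sparse sketches built from the leverage scores of $X$. LeJeune et al. (2024) gave asymptotic equivalents. Epperly and Webber (2026) found sharp worst-case bounds on the low-rank approximation error of rotation-invariant sketches. They observed similar accuracy for sparse sketches in experiments and left its explanation open.

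The sparse matrices studied here go back to Charikar et al. (2002), Achlioptas (2003), Weinberger et al. (2009) and Kane and Nelson (2014). Guarantees for them on arbitrary designs usually rest on the extreme singular values of $\phi'$ on a subspace of some dimension $f$. With bounded $s$, the results of this kind that we know need $d\ge f^{1+\Omega(1)}$ (Nelson and Nguyen, 2013; Cohen, 2016). With $d=O(f)$, they need $s$ of order at least $\log f$ (Chenakkod et al., 2025; Tropp, 2025; Camaño et al., 2025). Bounded $s$ with $d=O(f)$ is known to preserve rank when the weights are generic (Cheung et al., 2013), but this gives no error bound.

We work directly with the expected residual, which allows bounded $s$ and nearly minimal $d$ together. The proofs start from ridge regression and exchange its penalty for the columns of $\phi$, one column at a time. They borrow four ideas:

- the moving barrier of Batson et al. (2012), in the random form of Srivastava and Vershynin (2013);
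- one-step bounds on expected Schur complements (Chen et al., 2025);
- interpolation between sparse interactions and single-site terms (Franz and Leone, 2003);
- the leave-one-out quantities of belief propagation for sparse measurements (Montanari and Tse, 2006).

Section 2 states the error bounds and the senses in which they are optimal. Section 3 treats averages over projections, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2 Theoretical Results

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Let $\Sigma=X'X$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, and let $\tilde\beta_i$ be the coordinates of $\beta$ in a corresponding orthonormal eigenbasis. Sparse projections are not rotation invariant, so we cannot assume that $\Sigma$ is diagonal.

Let $\Pi$ be the orthogonal projection onto the range of $X\phi$, and put $R=X'(I-\Pi)X$. The mean squared error of the CLSE is
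$$\mathrm{MSE}=\mathbb E|X\beta-X\hat\beta_d^\phi|^2=\sigma^2\,\mathbb E\operatorname{rank}(X\phi)+\beta'\,\mathbb E[R]\,\beta .$$
The result we improve reads as follows, after cancelling a common factor in its weights.

**Theorem 1** (Thanei et al., 2017, Theorem 2). *If $\phi$ has i.i.d. centered Gaussian entries and $\operatorname{rank}X\ge d$, then*
$$\mathrm{MSE}\le\sigma^2d+\sum_{i=1}^p\tilde\beta_i^2\lambda_iw_i,\qquad w_i=\frac{\kappa_i}{\lambda_i+\kappa_i},\qquad \kappa_i=\frac{\operatorname{tr}\Sigma+\lambda_i}{d}.$$

To compare bounds of this form, we give the conclusion a name.

**Definition 1.** A random projection satisfies the *ridge bound at level $\kappa>0$* for the design $X$ if $\mathbb E R\preceq\kappa\Sigma(\Sigma+\kappa I)^{-1}$. In that case, for every $\beta$,
$$\mathrm{MSE}\le\sigma^2d+\sum_{i=1}^p\tilde\beta_i^2\lambda_i\,\frac{\kappa}{\lambda_i+\kappa}. \tag{2}$$

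Let $H=X(\Sigma+\kappa I)^{-1}X'$ and $\mathrm{df}(\kappa)=\operatorname{tr}H=\sum_i\lambda_i/(\lambda_i+\kappa)$. Both $\Pi$ and $H$ vanish on the orthogonal complement of the range of $X$, so the ridge bound is equivalent to $\mathbb E\Pi\succeq H$. Taking traces shows that, for any distribution of $\phi$, it forces
$$d\ge\mathbb E\operatorname{rank}(X\phi)\ge\mathrm{df}(\kappa). \tag{3}$$

Theorem 1 reaches level $\kappa$ only when $d\ge\sum_i\lambda_i/\kappa$, which can exceed $\mathrm{df}(\kappa)$ by an arbitrary factor. Our first result closes this gap up to an additive logarithmic term, using only moments of order at most four.

**Theorem 2.** *Let the columns of $\phi$ be independent. Suppose that, for some $\mu>0$, each column $z$ satisfies*
$$\mathbb E[zz']=I,\qquad \mathbb E[(z'Az)\,zz']\preceq(\operatorname{tr}A+\mu\|A\|)\,I\quad\text{for all }A\succeq0. \tag{4}$$
*Then the ridge bound at level $\kappa$ holds whenever*
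$$d\ge\mathrm{df}(\kappa)+(\mu+5)\log(1+\lambda_1/\kappa). \tag{5}$$

*Proof.* Given in the Appendix.

For independent centered entries of unit variance,
$$\mathbb E[(z'Az)zz']=(\operatorname{tr}A)I+2A+\operatorname{diag}\big((\mathbb Ez_j^4-3)A_{jj}\big).$$
Hence (4) holds with $\mu=\max(2,\max_j\mathbb Ez_j^4-1)$. Gaussian and random sign matrices have $\mu=2$. For them, (5) always allows $\kappa=(\operatorname{tr}\Sigma+7\lambda_1)/d$, which is close to Theorem 1, and it allows far smaller levels when the spectrum decays.

A rescaled sign matrix whose entries are independently nonzero with probability $s/d\le1/3$ has $\mu=d/s-1$. So on average order $\log(1+\lambda_1/\kappa)$ entries per variable suffice. This logarithm is unavoidable, because such a matrix may miss a variable altogether. Fixing the number of entries in each row removes that obstacle.

**Definition 2.** A *hashing block* is a $p\times b$ matrix with independent rows, each uniform on $\{\pm e_1',\dots,\pm e_b'\}$. Its columns are called *buckets*. The *$s$-fold hashing projection* is $\phi=[\phi_1,\dots,\phi_s]$, made of $s$ independent blocks, so that $d=sb$.

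The relevant dimension now involves the ridge leverage scores of the variables:
$$h_j=[\Sigma(\Sigma+\kappa I)^{-1}]_{jj},\qquad \mathrm{df}_k(\kappa)=\sum_{j=1}^p\frac{h_j}{1-h_j/k}.$$
Since $0\le h_j<1$ and $\sum_jh_j=\mathrm{df}(\kappa)$, every design satisfies
$$\mathrm{df}_k(\kappa)\le\frac{k}{k-1}\,\mathrm{df}(\kappa)\qquad(k\ge2). \tag{6}$$
The following is our main result.

**Theorem 3.** *There is an absolute constant $b_0$ with the following property. Let $b\ge b_0$, put $B=b^{1/120}$, and let $s=k+r\le B$ with integers $k\ge1$ and $r\ge0$. The $s$-fold hashing projection satisfies the ridge bound at level $\kappa$ for every design with*
$$\mathrm{df}_k(\kappa)\le(1-1/B)\,kb\qquad\text{and}\qquad\lambda_1/\kappa\le B^{r+1}. \tag{7}$$

*Proof.* Given in the Appendix.

The first $k$ blocks account for the degrees of freedom. The other $r$ blocks are needed only when $\lambda_1/\kappa$ is large. For one block and diagonal $\Sigma$ we have $\mathrm{df}_1(\kappa)=\operatorname{tr}\Sigma/\kappa$, the dimension appearing in Theorem 1. By (6), a second block already reduces this to at most $2\,\mathrm{df}(\kappa)$.

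**Corollary 1.**

*(i) Fix $s\ge2$. For large $b$, the $s$-fold hashing projection satisfies (2) whenever $\lambda_1/\kappa\le B$ and*
$$d\ge\frac{s}{s-1}\cdot\frac{\mathrm{df}(\kappa)}{1-1/B}.$$

*(ii) Fix $A>0$ and $0<\eta\le1$. There are $s=O((1+A)/\eta)$ and $d_0(A,\eta)$ such that the $s$-fold hashing projection satisfies (2) whenever $d\ge d_0$, $\lambda_1/\kappa\le d^A$ and $d\ge(1+\eta)\,\mathrm{df}(\kappa)$.*

*Proof.* For $k\ge2$, inequality (6) shows that the first condition in (7) follows from $\mathrm{df}(\kappa)\le(1-1/B)\,d\,(s-r-1)/s$. For (i), take $r=0$. For (ii), take $r=\lceil240A\rceil$ and the least $s$ with $(s-r-1)/s>1/(1+\eta)$. For large $d$ we have $b\ge\sqrt d$, and so $B^{r+1}\ge d^A$. ∎

As an example, let $\lambda_i=i^{-a}$ with $a>1$ and arbitrary eigenvectors. Then $\mathrm{df}(\kappa)=O(\kappa^{-1/a})$, and hashing with $s$ depending only on $a$ gives
$$\mathrm{MSE}\le\sigma^2d+O(d^{-a})\,|\beta|^2.$$
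The bias term has the order $\lambda_{d+1}|\beta|^2$ guaranteed by regression on the first $d$ principal components. Theorem 1 gives only $O(d^{-1})|\beta|^2$, and it uses a dense matrix.

The ridge bound also controls the low-rank approximation error $\operatorname{tr}R=\|X-\Pi X\|_F^2$. For every integer $0\le j<\mathrm{df}(\kappa)$, the inequality $\mathrm{df}(\kappa)\le j+\sum_{i>j}\lambda_i/\kappa$ gives
$$\mathbb E\|X-\Pi X\|_F^2\le\kappa\,\mathrm{df}(\kappa)\le\Big(1+\frac{j}{\mathrm{df}(\kappa)-j}\Big)\sum_{i>j}\lambda_i .$$
This is the classical Gaussian bound (see Epperly and Webber, 2026, Theorem 3.1), with $\mathrm{df}(\kappa)$ in place of $d-1$.

By (3), the term $\mathrm{df}(\kappa)$ in our conditions cannot be reduced. The next theorem addresses the remaining terms.

**Theorem 4.**

*(i) For each $\mu\ge2$ there are i.i.d. entries satisfying (4) and a rank-one design for which the ridge bound forces $d\ge\mu\log(1+\lambda_1/\kappa)$.*

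*(ii) Let $\phi$ be any random matrix with entries in $\{0,\pm1\}$ and at most $s$ nonzero entries per row, and let $p\ge2(2d+1)^s$. For some rank-two design, the ridge bound forces $1+\lambda_1/\kappa\le2(2d+1)^s$.*

*(iii) Consider $s$-fold hashing with either $s=1$ and $\alpha>0$, or $s=2$ and $0<\alpha<2$. Let $\Sigma=I_p$ with $p=\lfloor d/\alpha\rfloor$, so that $d\ge\alpha\,\mathrm{df}(\kappa)$. There is a fixed $\kappa>0$ at which the ridge bound fails for all large $d$.*

*Proof.* Given in the Appendix.

Thus $\mu+5$ in Theorem 2 cannot be replaced by a number below $\mu$, and the linear dependence of $s$ on $A$ in Corollary 1(ii) is necessary for sign matrices. With one hashing block, no constant multiple of $\mathrm{df}(\kappa)$ suffices. With two blocks, the factor 2 in Corollary 1(i) is exact.

## 3 Averaged Compressed Least Squares

Thanei et al. (2017) also study averages of independent fits.

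**Definition 3.** The averaged estimator $\hat\beta_d^K$ is the mean of $K$ estimators (1), computed from the same data with i.i.d. projections.

As $K\to\infty$, the noise contributes $\sigma^2\tau$ to the MSE, where $\tau=\operatorname{tr}[(\mathbb E\Pi)^2]$. For Gaussian projections, Thanei et al. show that $d^2/p\le\tau\le d$. When $d$ is close to $\mathrm{df}(\kappa)$, the ridge bound locates $\tau$ much more precisely, because $\mathbb E\Pi-H$ is positive semidefinite with small trace.

**Theorem 5.** *If the ridge bound holds at level $\kappa$, then*
$$\operatorname{tr}H^2\le\tau\le\operatorname{tr}H^2+2\,(d-\mathrm{df}(\kappa)).$$
*If moreover $\beta$ is random, independent of the noise and the projections, with $\mathbb E[\beta\beta']=(\sigma^2/\kappa)I$, then for every $K$*
$$\sigma^2\,\mathrm{df}(\kappa)\le\mathbb E|X\beta-X\hat\beta_d^K|^2\le\sigma^2\Big(d+\frac{\mathrm{df}(\kappa)}K\Big).$$

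*Proof.* Given in the Appendix.

The left side is the risk of ridge regression, which is the Bayes estimator when the prior and the noise are centered Gaussian. In the setting of Corollary 1(ii), with $d=(1+\eta)\,\mathrm{df}(\kappa)$, the average of $K$ hashed fits is therefore within a factor $1+\eta+1/K$ of the Bayes risk.

## 4 Discussion

The dimension $\operatorname{tr}\Sigma/\kappa$ in the bound of Thanei et al. can be replaced by nearly $\mathrm{df}(\kappa)$, the smallest value possible for any projection. Gaussian entries are not needed for this, and neither is any incoherence of the design. For levels that are polynomially small in $d$, a bounded number of random signs per variable is enough.

Theorem 2 has small explicit constants. In Theorem 3 we did not optimize the exponent $1/120$ or the threshold $b_0$, and both are far from practical values. We do not know whether the factor $s/(s-1)$ is optimal for $s\ge3$. All results concern the expected in-sample error for a fixed design.

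## 5 Appendix

We write $I_S$ for the coordinate projection onto a set $S$, and $A^\circ$ for $A$ with its diagonal set to zero. For $A,A_1\succ0$, a matrix $Z$ and $\delta>0$, we use
$$\min_u\big\{(\beta-Zu)'A(\beta-Zu)+\delta|u|^2\big\}=\beta'(A^{-1}+ZZ'/\delta)^{-1}\beta, \tag{8}$$
$$A-A_1\preceq A(A_1^{-1}-A^{-1})A. \tag{9}$$
Formula (8) follows from the Woodbury identity and extends to singular $A$ by continuity. Inequality (9) follows from $(A-A_1)A_1^{-1}(A-A_1)\succeq0$.

### Proof of Theorem 2

Let $R_t$ be the matrix $R$ formed from the first $t$ columns of $\phi$, so that $\Sigma=R_0\succeq\dots\succeq R_d=R$. For $\gamma\ge0$ put $R_t(\gamma)=R_t(I+\gamma R_t)^{-1}$. If $z$ is column $t+1$, then
$$\beta'R_{t+1}(\gamma)\beta=\min_{a\in\mathbb R}\,(\beta-az)'R_t(\gamma)(\beta-az). \tag{10}$$
For $\gamma=0$ this is the definition of least squares. For $\gamma>0$, apply (8) with $Z=I$ and $\delta=1/\gamma$, and exchange the two minimizations.

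The function
$$\Phi_t(\gamma)=\gamma\operatorname{tr}R_t(\gamma)+(\mu+5)\log(1+\gamma\lambda_1)$$
is concave and increases strictly from $0$ to $\infty$. Define $\gamma_t$ by $\Phi_t(\gamma_t)=d-t$. Then $\gamma_d=0$, and $\gamma_0\ge1/\kappa$ by (5). It suffices to show that $\beta'R_t(\gamma_t)\beta$ is a supermartingale for each $\beta$, since then
$$\mathbb ER\preceq R_0(\gamma_0)\preceq R_0(1/\kappa)=\kappa\Sigma(\Sigma+\kappa I)^{-1}.$$

Condition on the first $t<d$ columns and write
$$\gamma=\gamma_t,\qquad M=R_t(\gamma),\qquad \tilde M=R_{t+1}(\gamma),\qquad \ell=\frac{\lambda_1}{1+\gamma\lambda_1}\ge\|M\|,$$
$$\theta=\operatorname{tr}M+\mu\ell,\qquad v=\operatorname{tr}(M-\gamma M^2)\ge0.$$
Set $y=M\beta$ and $a=z'y/\theta$. By (4), $\mathbb E[a^2z'Mz]\le|y|^2/\theta$, and therefore
$$\mathbb E\,(\beta-az)'M(\beta-az)\le\beta'M\beta-|y|^2/\theta. \tag{11}$$
Together with (10), this gives $\mathbb E\tilde M\preceq M-M^2/\theta$.

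The matrix $M-\tilde M$ has rank at most one and lies between $0$ and $M$. So $\xi=\gamma\operatorname{tr}(M-\tilde M)$ satisfies
$$0\le\xi\le\gamma\ell<1,\qquad \mathbb E(1-\xi)\le1-\frac{\gamma\operatorname{tr}M^2}{\theta}=\frac{v+\mu\ell}\theta. \tag{12}$$
Since $\Phi_{t+1}(\gamma)=d-t-\xi$, the step $\Delta=\gamma-\gamma_{t+1}$ is positive. Concavity gives $\Delta\,\Phi_{t+1}'(\gamma)\le1-\xi$, where the derivative satisfies
$$\Phi_{t+1}'(\gamma)=\operatorname{tr}(\tilde M-\gamma\tilde M^2)+(\mu+5)\ell\ge v+(\mu+4)\ell .$$
Here we used $\operatorname{tr}\tilde M\ge\operatorname{tr}M-\ell$ and $\operatorname{tr}\tilde M^2\le\operatorname{tr}M^2$. With $w=v+(\mu+3)\ell$, it follows that
$$R_t(\gamma_{t+1})=M(I-\Delta M)^{-1}\preceq M+\frac{\Delta}{1-\Delta\ell}M^2\preceq M+\frac{1-\xi}{w}M^2 .$$
By (10) and (11),
$$\mathbb E\,\beta'R_{t+1}(\gamma_{t+1})\beta\le\beta'M\beta-\frac{|y|^2}\theta+\frac1w\,\mathbb E\big[(1-\xi)\,|y-aMz|^2\big].$$
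By (12), Cauchy–Schwarz and (4), the last expectation is at most
$$|y|^2\,\mathbb E(1-\xi)+2\,\mathbb E|a\,y'Mz|+\ell\,\mathbb E[a^2z'Mz]\le\frac{(v+\mu\ell)+2\ell+\ell}{\theta}\,|y|^2=\frac{w|y|^2}{\theta}.$$
This proves the supermartingale property. ∎

### Proof of Theorem 3

The first lemma shows that a unit of diagonal precision on the variables in a bucket can be exchanged for the bucket itself.

**Lemma 1.** *Let $\Lambda\ge1$, $\delta>0$ and $U\subseteq\{1,\dots,p\}$. Let $M\succ0$ satisfy $M^{-1}\succeq I_U+I/\Lambda$, and put*
$$\Psi(M,U)=\sum_{j\in U}\frac{M_{jj}}{1-M_{jj}}.$$
*Let $S$ contain each element of $U$ independently with probability $q$. Let $z$ have independent uniform signs on $S$ and zeros elsewhere, and set $M^+=(M^{-1}-I_S+zz'/\delta)^{-1}$. If*
$$q\,\Psi(M,U)+\delta+40q\Lambda^3\le1,$$
*then $\mathbb EM^+\preceq M$.*

*Proof.* Write $\Psi=\Psi(M,U)$. The hypothesis gives $M_{UU}\preceq\frac{\Lambda}{1+\Lambda}I$, so $G=(I-M_{SS})^{-1}$ satisfies $I\preceq G\preceq2\Lambda I$. Fix $\beta$ and let $y=(M\beta)_U$. By the Woodbury identity,
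$$M^S:=(M^{-1}-I_S)^{-1}=M+M_{\cdot S}\,G\,M_{S\cdot}. \tag{13}$$
Hence
$$\beta'M^S\beta=\beta'M\beta+y_S'Gy_S,\qquad (M^S\beta)_S=Gy_S,\qquad (M^S)_{SS}=G-I.$$

Apply (8) with $A=M^S$, $Z=z$ and the trial value $u=z_S'y_S$. For symmetric $C$, averaging over the signs gives
$$\mathbb E[(z_S'y_S)^2z_S'Cz_S\mid S]=|y_S|^2\operatorname{tr}C+2y_S'C^\circ y_S.$$
Taking $C=G-I$, we obtain
$$\mathbb E[\beta'(M^+-M)\beta\mid S]\le y_S'G^\circ y_S+\sum_{j\in S}y_j^2\Big(\sum_{i\in S\setminus\{j\}}(G_{ii}-1)+\delta-1\Big). \tag{14}$$

Let $N=(M_{UU})^\circ$. Then $\|N\|\le1$ and $\|N\|_F^2\le\operatorname{tr}M_{UU}\le\Psi$. Let $g$ be diagonal with entries $g_j=1/(1-M_{jj})\le2\Lambda$, $j\in U$. Expanding $G=(g_{SS}^{-1}-N_{SS})^{-1}$ twice gives
$$G=g_{SS}+g_{SS}N_{SS}g_{SS}+F,\qquad F=g_{SS}N_{SS}GN_{SS}g_{SS}\succeq0.$$

Put $x=gy$. As $N$ has zero diagonal,
$$\mathbb E[x_S'N_{SS}x_S]=q^2x'Nx,\qquad \mathbb E|N_{SS}x_S|^2\le q^3|Nx|^2+q^2\sum_{i,j}N_{ij}^2x_j^2\le2q^2|x|^2 .$$
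Since $F^\circ\preceq F$, the first term of (14) has expectation at most
$$(1+4\Lambda)q^2|x|^2\le20q^2\Lambda^3|y|^2.$$

For the second term, note that $G_{ii}-1\le g_i-1+8\Lambda^3\sum_{l\in S}N_{il}^2$. Using $q\Psi\le1$, we get
$$\mathbb E\Big[\sum_{i\in S\setminus\{j\}}(G_{ii}-1)\,\Big|\,j\in S\Big]\le q\Psi+8\Lambda^3\Big(q\sum_iN_{ij}^2+q^2\|N\|_F^2\Big)\le q\Psi+16q\Lambda^3 .$$
The expectation of (14) is therefore at most $q|y|^2(q\Psi+\delta+36q\Lambda^3-1)\le0$. ∎

The second lemma applies the argument of Thanei et al. (2017) to one hashing block.

**Lemma 2.** *For $A\succ0$, $\delta>0$ and a hashing block $\phi_1$,*
$$\mathbb E(A^{-1}+\phi_1\phi_1'/\delta)^{-1}\preceq\Big(A^{-1}+\frac{I}{\delta+2\operatorname{tr}A/b}\Big)^{-1}.$$

*Proof.* The matrix $J=\phi_1\phi_1'-I$ has zero diagonal. Its entries above the diagonal are centered and uncorrelated, with variance $1/b$. Thus
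$$\mathbb E[JAJ]=\frac{(\operatorname{tr}A)I+A-2\operatorname{diag}A}{b}\preceq\frac{2\operatorname{tr}A}{b}\,I.$$
Inserting $u=\phi_1'x$ in (8) bounds the expected quadratic form at $\beta$ by
$$(\beta-x)'A(\beta-x)+(\delta+2\operatorname{tr}A/b)|x|^2.$$
Minimize over $x$, using (8) again. ∎

We now prove the theorem. Throughout, $B$ exceeds a sufficiently large absolute constant, and $C$ denotes absolute constants.

**Step 1: normalization.** We may assume $\Sigma\succ0$. Indeed, $\beta'R\beta=\min_u(\beta-\phi u)'\Sigma(\beta-\phi u)$ is increasing in $\Sigma$. For any $\tilde\kappa>\kappa$, the pair $(\Sigma+tI,\tilde\kappa)$ satisfies (7) when $t>0$ is small. We can then let $t\to0$ and $\tilde\kappa\to\kappa$.

Rescale $\Sigma$ and $\kappa$ together so that $1/\kappa=k(1-\frac1{2B})$. Then $\lambda_1\le2B^{r+1}$. Set
$$\Lambda=B^7,\qquad\delta=\frac1{8B},\qquad m=\lceil B^{100}\rceil,\qquad M_*=(\Sigma^{-1}+kI)^{-1}.$$
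It suffices to prove
$$\mathbb ER\preceq M_*+\frac1{2B}M_*^2, \tag{15}$$
because the right side is at most $(\Sigma^{-1}+(k-\frac1{2B})I)^{-1}\preceq(\Sigma^{-1}+I/\kappa)^{-1}$.

**Step 2: revealing the first $k$ blocks.** Reveal the first $b-m$ buckets of $\phi_1$ one at a time, then those of $\phi_2$, and so on up to $\phi_k$. At any time, let $n_l\ge m$ be the number of unrevealed buckets of block $l$, and let $U_l$ be the set of variables hashed to them. Define
$$M=\Big(\Sigma^{-1}+\frac I\Lambda+\sum_{l=1}^kI_{U_l}+\frac1\delta\sum_{z\text{ revealed}}zz'\Big)^{-1},$$
$$V_0=\frac{\operatorname{tr}M}{b},\qquad V_l=\frac{\Psi(M,U_l)}{n_l}\quad(1\le l\le k).$$
Given the past, revealing a bucket of block $l$ updates $M$ as in Lemma 1, with $U=U_l$ and $q=1/n_l$.

For $j\in\bigcup_lU_l$, put $M^{(j)}=(M^{-1}-e_je_j')^{-1}$. By the Sherman–Morrison formula,
$$\frac{M_{jj}}{1-M_{jj}}=M^{(j)}_{jj}. \tag{16}$$
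At the start, since $\kappa k\ge1$,
$$M^{(j)}_{jj}\le\Big[\Big(\Sigma^{-1}+\frac{kI-e_je_j'}{\kappa k}\Big)^{-1}\Big]_{jj}=\frac{\kappa h_j}{1-h_j/k}.$$
By (7), all of $V_0,\dots,V_k$ are therefore initially at most $\kappa k(1-1/B)\le1-\frac1{2B}$.

Stop the process as soon as one of them exceeds $1-\frac1{4B}$. Let $\mathcal G$ be the event that this never happens, and let $M_{\rm end}$ be the final value of the stopped matrix.

We claim that the stopped $M$ is a supermartingale in the semidefinite order, and that each stopped $V_l$ is a supermartingale. Consider a step in block $l$ before stopping. Since $\Lambda^3/m\le B^{-79}$,
$$V_l+\delta+44q\Lambda^3\le1. \tag{17}$$
Lemma 1 gives the claim for $M$, and hence for $V_0$.

Now let $1\le i\le k$ and $j\in U_i$. There are two cases.

- If $i\ne l$, then $M^{(j)}$ undergoes the update of Lemma 1 with $U=U_l$.
- If $i=l$, then conditionally on $j\notin S$ it undergoes that update with $U=U_l\setminus\{j\}$.

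In both cases $(M^{(j)})^{-1}\succeq I_U+I/\Lambda$. The difference $M^{(j)}-M$ is positive semidefinite of rank one, so its trace is at most $\Lambda$. The function $x/(1-x)$ is $4\Lambda^2$-Lipschitz on $[0,\Lambda/(1+\Lambda)]$. Therefore
$$\Psi(M^{(j)},U)\le\Psi(M,U_l)+4\Lambda^3,$$
and (17) allows us to apply Lemma 1 to $M^{(j)}$.

Summing (16) over $j\in U_i$ shows that the expected new value of $\Psi(M,U_i)$ is at most the old value if $i\ne l$. If $i=l$, it is at most $1-q$ times the old value, because $j$ stays in $U_l$ with probability $1-q$. In that case $n_l$ is also multiplied by $1-q$. This proves the claim. In particular,
$$\mathbb EM_{\rm end}\preceq M_*. \tag{18}$$

**Step 3: stopping is unlikely.** In a step before stopping, let $W=\sum_{j\in S}M_{jj}$. Given the past, this is a sum of independent $[0,1]$-valued variables with total mean at most $1$. Hence $\mathbb Ee^W\le e^{e-1}$.

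By (13), $\operatorname{tr}(M^S-M)\le2\Lambda^2W$. The matrix $M^S-M^+$ is positive semidefinite of rank at most one, so its trace is at most $\Lambda$. Thus
$$\sum_j|M^+_{jj}-M_{jj}|\le2\Lambda^2(1+W).$$
The terms deleted from $\Psi(M,U_l)$ sum to at most $2\Lambda W$. By the Lipschitz bound above, each $\Psi(M,U_i)$ changes by at most $10\Lambda^4(1+W)$. Allowing also for the change of $n_l$, each increment satisfies
$$|\Delta V_i|\le\frac{11\Lambda^4(1+W)}m\le11B^{-72}(1+W),\qquad 0\le i\le k.$$

The increments have nonpositive conditional means, and $e^x\le1+x+x^2e^{|x|}$. So, conditionally on the past,
$$\mathbb E\exp(B^3\Delta V_i)\le\exp(CB^{-138}).$$
There are at most $kb\le B^{121}$ steps, and stopping requires some $V_i$ to rise by $\frac1{4B}$. Markov's inequality and a union bound give
$$\mathbb P(\mathcal G^c)\le CB\,e^{-B^2/4}. \tag{19}$$

**Step 4: the remaining $r$ blocks.** For $0\le i\le r$ put
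$$\gamma_i=B^{-7-2i},\qquad Q_i=\Big(\Sigma^{-1}+\gamma_iI+\frac1\delta\sum_{l\le k+i}\phi_l\phi_l'\Big)^{-1},$$
and let $\bar Q=(\Sigma^{-1}+\phi\phi'/\delta)^{-1}$. Let $D$ be the diagonal matrix whose $j$th entry counts the blocks $l\le k$ in which variable $j$ falls into one of the last $m$ buckets.

On $\mathcal G$ we have $M_{\rm end}^{-1}\preceq Q_0^{-1}+D\preceq(1+k\Lambda)Q_0^{-1}$. By (9),
$$Q_0\preceq M_{\rm end}+Q_0DQ_0\qquad\text{on }\mathcal G. \tag{20}$$
On this event, also $\operatorname{tr}M_{\rm end}\le b$ and $\operatorname{tr}(DM_{\rm end})\le km$. Consequently
$$\operatorname{tr}Q_0\le b+\Lambda\operatorname{tr}(DQ_0)\le b+\Lambda(1+k\Lambda)km\le2b.$$

For $i<r$, let $A=(Q_i^{-1}-(\gamma_i-\gamma_{i+1})I)^{-1}$. The quantity $\gamma\operatorname{tr}(P+\gamma I)^{-1}$ increases in $\gamma$ and decreases in $P\succ0$. So on $\mathcal G$,
$$\gamma_{i+1}\operatorname{tr}A\le\gamma_0\operatorname{tr}Q_0\le2bB^{-7},\qquad \gamma_i\Big(\delta+\frac{2\operatorname{tr}A}b\Big)\le\gamma_i\delta+4B^{-5}\le1.$$
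Lemma 2, applied to the independent block $\phi_{k+i+1}$, now gives
$$\mathbb E[Q_{i+1}\mid\phi_1,\dots,\phi_{k+i}]\preceq(A^{-1}+\gamma_iI)^{-1}\preceq Q_i\qquad\text{on }\mathcal G.$$
As $\mathcal G$ depends only on the first $k$ blocks, it follows that $\mathbb E[1_{\mathcal G}Q_r]\preceq\mathbb E[1_{\mathcal G}Q_0]$.

By (8) and (9), $R\preceq\bar Q\preceq Q_r+\gamma_r\bar Q^2$. Combining these facts with (18) and (20) yields
$$\mathbb ER\preceq M_*+\mathbb E[Q_0DQ_0]+\gamma_r\,\mathbb E[\bar Q^2]+\mathbb E[1_{\mathcal G^c}(R-M_{\rm end})]. \tag{21}$$

**Step 5: the three error terms.** Fix $\beta$ and put $y=M_*\beta$. Each $Q\in\{Q_0,\bar Q\}$ has the form $(\Sigma^{-1}+\gamma I+ZZ'/\delta)^{-1}$, where $0\le\gamma\le1$ and $Z$ consists of blocks of $\phi$. Hence
$$Q\beta=y+(k-\gamma)Qy-QZZ'y/\delta,\qquad \|QZ\|^2\le\delta\|Q\|.$$
Since $\mathbb E|\phi'y|^2=s|y|^2$, any deterministic $\rho\ge\max(1,\|Q\|)$ satisfies
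$$\mathbb E|Q\beta|^2\le2(1+k\rho)^2|y|^2+\frac{2\rho s}\delta|y|^2\le24B^2\rho^2|y|^2. \tag{22}$$

Permuting the buckets within a block changes neither $Q_0$ nor the distribution of $\phi$. Averaging over these permutations and using (22) with $\rho=\Lambda$ gives
$$\mathbb E[\beta'Q_0DQ_0\beta]=\frac{km}b\,\mathbb E|Q_0\beta|^2\le48B^{-3}|y|^2.$$
Next, (22) with $\rho=2B^{r+1}$ gives
$$\gamma_r\,\mathbb E|\bar Q\beta|^2\le96B^{-3}|y|^2.$$

For the last term, use $R\preceq\Sigma$ together with
$$\Sigma-M_*=k(I+k\Sigma)M_*^2,\qquad M_*-M_{\rm end}\preceq M_*(I+\phi\phi'/\delta)M_*,$$
where the inequality comes from (9). These give
$$\beta'(R-M_{\rm end})\beta\le\big(k(1+k\lambda_1)+1\big)|y|^2+|\phi'y|^2/\delta .$$
Each block has $\mathbb E|\phi_l'y|^4\le(1+2/b)|y|^4$, so the right side has $L^2$ norm at most $CB^{r+3}|y|^2$. By Cauchy–Schwarz, (19) and $r\le B$, the last term of (21) contributes at most
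$$CB^{B+4}e^{-B^2/8}|y|^2\le B^{-3}|y|^2.$$

The three errors sum to at most $145B^{-3}|y|^2\le|y|^2/(2B)$. This proves (15). ∎

### Proof of Theorem 4

(i) Let each entry equal $\pm\sqrt{\mu+1}$ with probability $1/(2\mu+2)$ each, and $0$ otherwise. Its fourth moment is $\mu+1$, so (4) holds. Take $\Sigma=\lambda_1e_1e_1'$. The first row of $\phi$ vanishes with probability $(1+1/\mu)^{-d}\ge e^{-d/\mu}$, and then $R=\Sigma$. The ridge bound therefore forces $e^{-d/\mu}\le\kappa/(\lambda_1+\kappa)$.

(ii) There are at most $N=(2d+1)^s$ possible rows. In every realization, at least $p^2/N-p\ge p^2/(2N)$ ordered pairs of distinct indices have equal rows. So some fixed rows $i\ne j$ agree with probability at least $1/(2N)$.

Take $\Sigma=\lambda_1(e_ie_i'+e_je_j')$ and $\beta=e_i-e_j$. When the two rows agree, $\phi'\Sigma\beta=0$, and hence $\beta'R\beta=\beta'\Sigma\beta$. The ridge bound forces $1/(2N)\le\kappa/(\lambda_1+\kappa)$.

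(iii) By (3), the ridge bound forces $\mathbb E\operatorname{rank}\phi\ge p/(1+\kappa)$. It is therefore enough to show that $\limsup\mathbb E\operatorname{rank}\phi/p<1$. For $s=1$, the rank is the number of occupied buckets, and the ratio tends to $\alpha(1-e^{-1/\alpha})<1$.

For $s=2$, view the rows as $p$ independent uniform edges between two sets of $b$ buckets. Here $p/b\to2/\alpha>1$. Fix $1<a<2/\alpha$. A Poisson number of such edges, with mean $-b^2\log(1-a/b)\sim ab$, produces the bipartite graph with independent edge probabilities $a/b$. We can thus couple the two so that our multigraph contains this graph with probability tending to one.

Let $\rho\in(0,1)$ solve $\rho=1-e^{-a\rho}$. By Bollobás et al. (2007, Theorems 3.1 and 3.5), the largest component of the bipartite graph has $(2\rho+o_P(1))b$ vertices and $(a\rho(2-\rho)+o_P(1))b$ edges. Since
$$a\rho=-\log(1-\rho)>\frac{2\rho}{2-\rho},$$
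its edges outnumber its vertices by a positive multiple of $b$. The rows given by these edges are supported on the columns given by these vertices. Hence $p-\operatorname{rank}\phi$ is at least a positive multiple of $b$, with probability tending to one. ∎

### Proof of Theorem 5

Let $F=\mathbb E\Pi-H$ and $L=XX'/\kappa$. The ridge bound gives
$$0\preceq F\preceq I-H=(I+L)^{-1},\qquad\operatorname{tr}F\le d-\mathrm{df}(\kappa).$$
The first claim follows because $\tau-\operatorname{tr}H^2=\operatorname{tr}[F(\mathbb E\Pi+H)]$ lies in $[0,2\operatorname{tr}F]$.

For a fixed symmetric matrix $T$, the fit $TY$ has risk
$$\mathcal R(T)=\sigma^2\operatorname{tr}\big[(I-T)^2L+T^2\big]=\sigma^2\,\mathrm{df}(\kappa)+\sigma^2\operatorname{tr}\big[(T-H)(I+L)(T-H)\big],$$
where we used $(I-H)L=H$. Conditioning on the projections proves the lower bound.

From $0\preceq F\preceq(I+L)^{-1}$ we get $F(I+L)F\preceq F$, and so $\mathcal R(\mathbb E\Pi)\le\sigma^2d$. Averaging (2) over $\beta$ gives $\mathbb E\mathcal R(\Pi)\le\sigma^2(d+\mathrm{df}(\kappa))$. Since $\mathcal R$ is quadratic and the $K$ projections are i.i.d., the risk of their average is
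$$\Big(1-\frac1K\Big)\mathcal R(\mathbb E\Pi)+\frac1K\,\mathbb E\mathcal R(\Pi)\le\sigma^2\Big(d+\frac{\mathrm{df}(\kappa)}K\Big).\qquad∎$$
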